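# Data Echoing on Non-Convex Finite Sums: Nearly Redundant with Replacement, Polynomially Faster under Reshuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Data echoing evaluates a loaded example several times in order to save loads. We ask whether it can beat the best algorithm that evaluates each loaded example only once. We study the number of loads needed to find an $\epsilon$-stationary point of an average of $N$ individually $L$-smooth functions with initial gap $\Delta$, in unrestricted dimension and with no prescribed bound on gradient noise. Algorithms see example indices and may store past gradients. Put $\kappa=L\Delta/\epsilon^2$.

The answer depends on the data loader. Under sampling with replacement, we give an echo-free algorithm that uses $O(N\log N+\sqrt{N\log N}\,\kappa)$ loads in expectation. This improves the $N^{2/3}$ factor of SAGA. For $\kappa\ge N$, it is within $O(\sqrt{\log N})$ of every echoing algorithm that buffers at most $N/512$ examples.

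Under random reshuffling, for large $N$ and $\sqrt N\le\kappa\le N^{\log N}$, every echo-free algorithm needs $N^{2/3-o(1)}\kappa$ loads. Echoing with a buffer of $1\le B\le N$ examples needs only $O(N+N^{2/3}B^{-1/6}\kappa)$. In this regime, echoing with a buffer of polynomial size gives a polynomial speedup over all echo-free methods.

## 1 Introduction

When an accelerator computes gradients faster than data can reach it, the cost of training is the number of examples loaded. *Data echoing* (Choi et al., 2019) spends the spare computation on examples that are already in memory. The paper *Sharper Analysis of Data Echoing and New Communication-Efficient Algorithm for Data Parallelism*, cited below as [SA], studies it for the problem

$$\min_{x\in\mathbb R^d} f(x):=\frac1N\sum_{i=1}^N f_i(x),\tag{1}$$

with smooth, possibly non-convex $f_i$ and a loader that draws with replacement. Its central question is whether echoing reduces the dominant term in the number of loads.

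The comparison in [SA] is between echoed SGD and plain SGD. Such a comparison cannot tell whether echoing is needed, since a better algorithm might save the same loads without it. We compare the best echoing algorithm with the best *echo-free* algorithm, which evaluates each loaded example once.

Known rates suggest a large gap. Write $\kappa=L\Delta/\epsilon^2$. SPIDER and PAGE reach the optimal order $\sqrt N\kappa$ by evaluating each sampled example at two consecutive iterates, which is a form of echoing. The best echo-free rate that we know of, without a noise bound, is $N^{2/3}\kappa$, attained by SAGA (Reddi et al., 2016). We show that the value of echoing depends on the loader. The table lists the coefficient of $\kappa$, under the restrictions stated in the abstract.

| Loader | Echo-free | Echoing with buffer $B$ |
|---|---|---|
| With replacement | $O(\sqrt{N\log N})$, Theorem 3.6 | $\Omega(\sqrt N)$, Proposition 3.7 |
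| Reshuffling | at least $N^{2/3-o(1)}$, Theorem 4.2 | $O(N^{2/3}B^{-1/6})$, Theorem 4.1 |

With replacement, two batches of size $\sqrt N$ often share an example, so the loader produces echoes by accident. Using them raises two difficulties. Most repeats are far apart in time, and the iterates may have overfitted to the examples that recur. We handle the first with a weighting in which every time scale contributes equally to the variance. We handle the second by keeping each gradient out of the updates until its partner arrives. Reshuffling removes all repeats within an epoch, and we prove that no echo-free algorithm can compensate.

Our **contributions** are:

- An echo-free variance-reduced algorithm for sampling with replacement, whose leading term is optimal up to $\sqrt{\log N}$.
- A lower bound for all randomized algorithms that evaluate each example once per epoch, in any order. For $N\le\kappa\le N^{\log N}$, it shows that sampling with replacement is polynomially better than reshuffling for echo-free optimization.
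- An echoing algorithm for reshuffled data that beats this lower bound polynomially when $B=N^{\Omega(1)}$.

**Notations.** $\|\cdot\|$ is the Euclidean or operator norm, $[N]=\{1,\dots,N\}$, and $t_+=\max(t,0)$. We write $\hat z=z/\|z\|$, with $\hat 0=0$. Logarithms are natural. The letters $c,C$ denote positive universal constants that may change between occurrences.

## 2 Related Work

Agarwal et al. (2020) show that echoing improves the curvature term in convex optimization while preserving the statistical term. [SA] treats echoed SGD as Markov chain gradient descent, following Even (2023), and states a saving in loads proportional to the echo factor after a burn-in. We adopt its objective, smoothness assumption and cost measure, but use none of its theorems.

**Variance Reduction.** SAGA (Defazio et al., 2014) keeps a table of past gradients, as our first algorithm does. The non-convex rate $N^{2/3}\kappa$ is due to Reddi et al. (2016) for SAGA; see Allen-Zhu & Hazan (2016) for SVRG. Recursive gradient differences (Nguyen et al., 2017) lead to $\sqrt N\kappa$ in SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021). Our normalized step and the recursion in Algorithm 2 come from SPIDER. Reshuffling can improve plain SGD (Mishchenko et al., 2020). The non-convex variance-reduced guarantees that we know under reshuffling have order $N\kappa$ (e.g., Malinovsky et al., 2023).

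**Lower Bounds.** Hidden chains with flat gates come from Carmon et al. (2020) and Arjevani et al. (2023). The latter ask whether variance reduction is possible with one query per sample in the streaming model. Theorem 3.6 gives a positive answer for individually smooth finite sums. Peng et al. (2026) prove that $\Omega(N+\sqrt N\kappa)$ gradient evaluations are necessary under individual smoothness. Proposition 3.7 is a supporting result in the same spirit that counts only loads. Chen et al. (2026) bound the number of evaluations when samples can be reused, and use stick-breaking weights, as we do.

Theorem 4.2 needs a long hidden path in few dimensions. Such paths go back to Vavasis (1993) and Bubeck & Mikulincer (2020). Our recursive reuse of coordinates resembles the pebbling scheme of Bennett (1989).

## 3 Sampling with Replacement and an Echo-Free Algorithm

### 3.1 Preliminaries

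Throughout, $N\ge2$, and instances of (1) satisfy two assumptions.

**Assumption 3.1** (Example Smoothness). *Each $\nabla f_i$ is $L$-Lipschitz.*

**Assumption 3.2** (Initial Gap). *$f(0)-\inf f\le\Delta$.*

We prescribe no bound on $\|\nabla f_i-\nabla f\|$. Our algorithms need none. In our hard instances this quantity is bounded, but the bound depends on $N$ and the other parameters.

**Definition 3.3** (Loaders). *The loader* wr *delivers independent uniform indices. The loader* rr *delivers a sequence of independent uniform permutations of $[N]$, called epochs.*

An *evaluation* of example $i$ at $x$ returns $(f_i(x),\nabla f_i(x))$. Algorithms may be randomized, see the indices, and remember all previous answers.

**Definition 3.4** (Load Complexity). *An* echo-free *algorithm makes at most one evaluation per load, of the example just loaded. An* echoing algorithm with buffer $B$ *may retain $B$ earlier examples. Between loads, it may evaluate these and the current example a bounded number of times. This bound is arbitrary but independent of $d$.*

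*The complexities $T_{\rm free}$ and $T_B$ are the least worst-case expected numbers of loads with which such algorithms achieve $\mathbb E\|\nabla f(x_{\rm out})\|\le\epsilon$ on all instances in all dimensions. A superscript names the loader.*

### 3.2 The Paired-Load Estimator

We work in rounds, and all evaluations in round $m$ are at one point $x_m$. Write $a_{i,m}=\nabla f_i(x_m)$, whether or not it is observed, and drop $i$ when it is fixed. The estimator is motivated by the identity

$$a_k=a_0+\frac1k\sum_{m=1}^k(a_m-a_0)+\sum_{0<l<m\le k}\frac{a_m-a_l}{(k-l)(k-l+1)}.\tag{2}$$

A term of the double sum is observed when the example is loaded in both rounds $l$ and $m$. If steps have length $\eta$, the squared norms of these terms sum to only $O(L^2\eta^2\log k)$. Sampling them at the rate of accidental repeats therefore creates little variance.

Sampling (2) directly can be biased, because $x_m$ depends on the examples used in round $l$. We instead group the loads of each example into disjoint pairs and use a pair only when it is complete.

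Fix an integer $n\ge2$. For a target round $k$, put $k_0=\max(0,k-n)$. Let $r_i(m)$ be the last round, up to $m$, in which a pair of example $i$ closed, or $0$ if there is none. For a pair $(i,l,m)$ opened in round $l$ and closed in round $m\in(k_0,k]$, set

$$r=r_i(m-1),\quad \bar r=\max(r,k_0),\quad s=m-r,\quad j=k-m+1,\quad \gamma=\frac{s}{n(n+s-1)},$$

$$Z=\frac{j}{k-\bar r}(a_m-a_r)+\frac{sj}{(k-l)(k-l+1)}(a_m-a_l).\tag{3}$$

The second term is included only when $\bar r<l<m$. Our estimator is

$$g_k=\frac1N\sum_{i=1}^N a_{i,r_i(k_0)}+\frac1N\sum_{(i,l,m):\,k_0<m\le k}\Big(\frac1{j\gamma}+1-\frac1j\Big)Z.\tag{4}$$

Every gradient appearing in (4) has been observed.

---

**Algorithm 1** Paired-Load Gradient Descent (echo-free)

1. **Input:** step length $\eta$ and horizon $K$. Set $n=\lceil\sqrt{N/\log N}\rceil$, $q=1/n$ and $x_0=0$.
2. Evaluate loads at $x_0$ until every index has appeared. Set $g_0=\nabla f(x_0)$. No pair is open.
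3. **For** $k=1,\dots,K-1$:
   - Set $x_k=x_{k-1}-\eta\hat g_{k-1}$.
   - Load two batches of independent $\mathrm{Poisson}(-N\log(1-q))$ sizes. Evaluate each load once, at $x_k$.
   - For each index in the first batch with no open pair, open a pair.
   - Then, for each index in the second batch with an open pair, close it.
   - Compute $g_k$ by (4).
4. **Return** a uniformly random one of $x_0,\dots,x_{K-1}$.

---

### 3.3 Theoretical Analysis of Algorithm 1

The iterates depend only on closed pairs. Given that information, the opening round of a pair that closes now is exactly uniform. This makes the error a sum of martingale differences, however the iterates depend on the data. All proofs are in Appendix A.

**Lemma 3.5** (Tracking Lemma). *Under Assumption 3.1 and the loader* wr*, Algorithm 1 satisfies, for every $k$,*

$$\mathbb E\|g_k-\nabla f(x_k)\|^2\le CL^2\eta^2\,\frac{n^2\log n}{N}\le CL^2\eta^2 .$$

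**Theorem 3.6.** *Under Assumptions 3.1–3.2 and the loader* wr*, Algorithm 1 with suitable $\eta=\Theta(\epsilon/L)$ and $K=O(1+\kappa)$ achieves $\mathbb E\|\nabla f(x_{\rm out})\|\le\epsilon$. Hence*

$$T^{\rm wr}_{\rm free}\le C\big(N\log N+\sqrt{N\log N}\,\kappa\big).$$

Echoing can improve the second term only slightly.

**Proposition 3.7.** *If $N\ge512$, $B\le N/512$ and $\kappa\ge C\sqrt N$, then $T_B\ge c\sqrt N\kappa$. This holds for both loaders, and even if the algorithm chooses which examples to load.*

*Remark* 3.8. Algorithm 1 suits data parallelism. After exchanging indices, each node can form its share of (4) from the gradients that it computed. One vector average per round then suffices, for $O(1+\kappa)$ averages in total.

## 4 Data Echoing under Reshuffling

Under reshuffling, the next batch is uniform only among the examples not yet loaded in the epoch. The iterates may have overfitted to the others. Algorithm 2 corrects for this by echoing a few of those earlier examples. It plans the echoes in advance, so it knows which examples to retain.

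---

**Algorithm 2** Planned Echoing

**Input:** $\eta$, $K$ and $1\le B\le N$. Set $R=\lfloor N^{1/3}B^{1/6}\rfloor$ and $\varrho=\min(1,B/(2R^3))$. Start at the origin and repeat the following cycle $\lceil K/R\rceil$ times.

1. Call the current point $x_0$. Use one epoch to compute $g_0=\nabla f(x_0)$.
2. Mark each $(k,t)$ with $1\le k<R$ and $1\le t\le(k-1)R$ independently with probability $\varrho$. Redraw until there are at most $B$ marks.
3. Begin a new epoch $\pi$. Retain example $\pi(t)$ on arrival if some $(k,t)$ is marked.
4. **For** $k=1,\dots,R-1$, set $x_k=x_{k-1}-\eta\hat g_{k-1}$ and load the next $R$ examples. With $\delta_t=\nabla f_{\pi(t)}(x_k)-\nabla f_{\pi(t)}(x_{k-1})$, set
$$g_k=g_{k-1}+\frac{N-(k-1)R}{NR}\sum_{t=(k-1)R+1}^{kR}\delta_t+\frac1{N\varrho}\sum_{t:\,(k,t)\text{ marked}}\delta_t.\tag{5}$$
5. Move to $x_{R-1}-\eta\hat g_{R-1}$. Load and discard the rest of the epoch, and empty the buffer.

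**Return** a uniformly random one of the first $K$ iterates.

---

### 4.1 Theoretical Analysis of Algorithm 2

**Theorem 4.1.** *Under Assumptions 3.1–3.2 and the loader* rr*, Algorithm 2 with suitable $\eta=\Theta(\epsilon/L)$ and $K=O(1+\kappa)$ achieves $\mathbb E\|\nabla f(x_{\rm out})\|\le\epsilon$. It makes $O(1)$ evaluations per load on average. Hence, for $1\le B\le N$,*

$$T^{\rm rr}_B\le C\big(N+N^{2/3}B^{-1/6}\kappa\big).$$

### 4.2 A Lower Bound without Echoing

**Theorem 4.2.** *For all sufficiently large $N$ and $\sqrt N\le\kappa\le N^{\log N}$,*

$$T^{\rm rr}_{\rm free}\ge N^{2/3}e^{-C\sqrt{\log N}}\,\kappa .$$

*The bound also holds if the algorithm chooses the order within each epoch adaptively.*

The hard instance is a sequence of *windows*. Up to factors $N^{o(1)}$, each window hides $N^{1/3}$ directions that must be found in order, yet occupies only $N^{o(1)}$ dimensions. Because the dimension is small, smooth examples can carry noise of size $N^{1/3}$ in all of these directions at once. Until some example is evaluated twice in the window, each direction costs $N^{2/3}$ loads. A window therefore cannot be entered and finished in the same epoch.

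The four bounds give the following dichotomy.

**Corollary 4.3.** *For large $N$, $N\le\kappa\le N^{\log N}$ and $1\le B\le N/512$,*

$$\frac{T^{\rm wr}_{\rm free}}{T^{\rm wr}_B}\le C\sqrt{\log N},\qquad \frac{T^{\rm rr}_{\rm free}}{T^{\rm rr}_B}\ge B^{1/6}e^{-C\sqrt{\log N}},\qquad \frac{T^{\rm rr}_{\rm free}}{T^{\rm wr}_{\rm free}}\ge N^{1/6}e^{-C\sqrt{\log N}}.$$

## 5 Conclusion

In the regime of Corollary 4.3, sampling with replacement supplies enough repeats to make echoing nearly redundant. Reshuffling does not, and echoing with a buffer of polynomial size then saves a polynomial factor. We have not determined whether the factor $\sqrt{\log N}$ is necessary, nor the exact exponents under reshuffling. The results concern worst-case load counts, and Algorithm 1, like SAGA, stores a table of gradients.

## A Proofs

### A.1 Two Standard Reductions

**Lemma A.1** (Normalized Descent). *Suppose $x_0=0$, $x_{k+1}=x_k-\eta\hat g_k$ and $\mathbb E\|g_k-\nabla f(x_k)\|\le C_1L\eta$ for all $k$. Take $\eta=\epsilon/((4C_1+1)L)$ and $K=\lceil2\Delta/(\eta\epsilon)\rceil$. Then $\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_k)\|\le\epsilon$.*

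*Proof.* For any vectors $u,g$ we have $\langle u,\hat g\rangle\ge\|u\|-2\|g-u\|$. By smoothness,

$$f(x_{k+1})\le f(x_k)-\eta\|\nabla f(x_k)\|+2\eta\|g_k-\nabla f(x_k)\|+L\eta^2/2 .$$

Summing bounds the average by $\Delta/(\eta K)+(2C_1+\frac12)L\eta\le\epsilon$. ∎

**Lemma A.2** (Rescaling). *Suppose that for each algorithm in a class there is a random family $(F_i)$, with average $\bar F$, such that both of the following hold with probability at least $3/4$:*

*(a) every $F_i$ is $\ell$-smooth and $\bar F(0)-\inf\bar F\le\Gamma$;*

*(b) if the algorithm stops within $T$ loads, then $\|\nabla\bar F(x_{\rm out})\|\ge1/24$.*

*If $96^2\ell\Gamma\le\kappa$, the load complexity of the class is at least $T/4$.*

*Proof.* Put $\alpha=96\epsilon$ and $f_i(x)=\frac{\alpha^2\ell}{L}F_i\big(\frac{Lx}{\alpha\ell}\big)$. An algorithm for $(f_i)$ is an algorithm for $(F_i)$ after rescaling. Under (a), Assumptions 3.1–3.2 hold, and gradients are multiplied by $\alpha$.

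Suppose the expected number of loads is at most $T/4$ on every admissible instance. By Markov's inequality, with probability at least $1/2$, both (a) and (b) hold and the algorithm stops within $T$ loads. Some admissible instance therefore has $\mathbb E\|\nabla f(x_{\rm out})\|\ge2\epsilon$. ∎

### A.2 Proof of Lemma 3.5 and Theorem 3.6

**Law of the pairs.** By Poisson thinning, each index belongs to each batch independently with probability $q$. Let $\mathcal F_m$ be generated by the pairs closed in rounds up to $m$. By (4) and induction, $x_m$ is $\mathcal F_{m-1}$-measurable. The pair processes of different indices are independent, and they remain so given $\mathcal F_{m-1}$.

Fix $i$, and let $r=r_i(m-1)$ and $s=m-r$. After round $r$, the next pair opens at $l$ and closes at $m$ with probability

$$(1-q)^{l-r-1}q\cdot(1-q)^{m-l}q=q^2(1-q)^{s-1},\qquad r<l\le m.$$

No pair closes in rounds $r+1,\dots,m-1$ with probability $(1-q)^{s-1}(1+(s-1)q)$. Divide the first quantity by the second. Given $\mathcal F_{m-1}$, a pair of $i$ closes in round $m$ with probability $\gamma$, and its opening round is then uniform on $\{r+1,\dots,m\}$.

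The same computation shows that, from any state, $t$ consecutive rounds contain no closing with probability at most $(1+tq)(1-q)^t$. Therefore

$$\mathbb P(s>t)\le(1+t/n)e^{-t/n},\qquad \mathbb E(1+s/n)^3\le C.\tag{6}$$

**Martingale decomposition.** Fix the target round $k$. Let $I_m$ indicate that a pair of $i$ closes in round $m$. Define $Y_{k_0}=a_{r_i(k_0)}$ and, for $k_0<m\le k$ and $j=k-m+1$,

$$Y_m=Y_{m-1}+\Big(\frac1j+\Big(1-\frac1j\Big)I_m\Big)(a_m-Y_{m-1}).$$

This is a moving average that resets to $a_m$ at each closing. Since $j=1$ at $m=k$, we have $Y_k=a_k$. Unrolling from $Y_{\bar r}=a_r$ gives the convex combination

$$Y_{m-1}=\frac{j}{k-\bar r}\,a_r+\sum_{\bar r<l<m}\frac{j}{(k-l)(k-l+1)}\,a_l .$$

The opening round is uniform on $s$ values, so (3) gives

$$\bar Z:=\mathbb E[Z\mid\mathcal F_{m-1},I_m=1]=a_m-Y_{m-1}.$$

Subtracting $\nabla f(x_k)=\frac1N\sum_iY_{i,k}$ from (4) yields

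$$g_k-\nabla f(x_k)=\frac1N\sum_{i=1}^N\sum_{m=k_0+1}^k\xi_{i,m},\qquad \xi_{i,m}=\frac1j\Big(\frac{I_mZ}{\gamma}-\bar Z\Big)+\Big(1-\frac1j\Big)I_m(Z-\bar Z).$$

Each $\xi_{i,m}$ is $\mathcal F_m$-measurable and has mean zero given $\mathcal F_{m-1}$. For fixed $m$, these variables are conditionally independent across $i$. All the $\xi_{i,m}$ are therefore pairwise orthogonal.

**Variance.** Measure gradients in units of $L\eta$, so that $\|a_m-a_l\|\le m-l$. Put $u=s/n$.

We have $j\le k-\bar r$, and $j,\,m-l\le k-l$ for $l<m$. Hence $\|Z\|\le2s$. We also have $s/(k-\bar r)\le1+u$, because either $\bar r=r$ or $k-\bar r=n$. Thus

$$\mathbb E[\|Z\|^2\mid\mathcal F_{m-1},I_m=1]\le\frac{2j^2s^2}{(k-\bar r)^2}+2s\sum_{t>j}\frac{j^2}{t^2}\le2sj(2+u).$$

Using $j\le n$ and $s/(n^2(1+u))\le\gamma\le s/n^2$, we obtain

$$\mathbb E[\|\xi_{i,m}\|^2\mid\mathcal F_{m-1}]\le\frac{4s(2+u)}{j\gamma}+8\gamma s^2\le\frac{n^2}{j}\big(4(1+u)(2+u)+8u^3\big)\le\frac{8n^2(1+u)^3}{j}.$$

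Apply (6) and sum over $i\in[N]$ and $j\le n$. Since $n^2\log n\le CN$, this proves Lemma 3.5. ∎

For Theorem 3.6, apply Lemma A.1. Initialization takes at most $N(1+\log N)$ loads in expectation. Each round takes $-2N\log(1-q)\le4N/n\le4\sqrt{N\log N}$ loads in expectation. ∎

### A.3 Proof of Theorem 4.1

Since $B\le N$, we have $R^2\le N$, so the batches fit in one epoch. Condition on the start of a cycle, and first suppose that the marks are not redrawn.

At step $k$, condition on $\pi(1),\dots,\pi((k-1)R)$ and on the marks of earlier steps. These determine $x_{k-1}$ and $x_k$. Split $\nabla f(x_k)-\nabla f(x_{k-1})$ into the contributions of the examples not yet loaded and of those already loaded.

The first sum in (5), with its coefficient, estimates the former without bias and has variance at most $L^2\eta^2/R$. The second is independent of the first and estimates the latter without bias. Its variance is at most

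$$\frac{R^2(1-\varrho)}{N^2\varrho}L^2\eta^2\le\frac{2R^5}{N^2B}L^2\eta^2 .$$

Summing these martingale variances gives

$$\mathbb E\|g_k-\nabla f(x_k)\|^2\le\Big(1+\frac{2R^6}{N^2B}\Big)L^2\eta^2\le3L^2\eta^2 .$$

The expected number of marks is at most $B/2$. Redrawing therefore conditions on an event of probability at least $1/2$, which at most doubles this bound. Lemma A.1 now applies.

A cycle retains at most $B$ examples, uses $2N$ loads, and makes at most $N+2R^2+2B\le5N$ evaluations. There are $O(1+\kappa/R)$ cycles, and $R\ge\frac12N^{1/3}B^{1/6}$. ∎

### A.4 Proof of Theorem 4.2

Let $C_0$ be a sufficiently large universal constant, and set

$$D=\lceil\log^3N\rceil,\quad J=\lceil\sqrt{\log N}\rceil,\quad b=\lceil(N^{1/3}D)^{1/J}\rceil,\quad\lambda_j=b(C_0b)^j,\quad\Lambda=\lambda_J.$$

Then $b=e^{O(\sqrt{\log N})}$ and $N^{1/3}D\le b^J\le\Lambda\le N^{1/3}e^{O(\sqrt{\log N})}$.

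Fix a smooth nondecreasing function $\varsigma$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put $\vartheta(t)=\pi/2+\arctan t$.

#### Keys

A *block* is a variable $z\in\mathbb R^D$. A *key* of level $j$ is a uniformly random unit vector $v$ attached to a block. All keys are independent. For each key, define

$$\psi(z)=\langle z,v\rangle-\frac{\|z\|}2,\qquad S(z)=\varsigma\Big(\frac{\psi(z)}{\lambda_j}\Big),\qquad U(z)=-8\int_0^{\psi(z)_+}\min\{t,1,(\lambda_j+1-t)_+\}\,dt .$$

A point *touches* the key if $\psi>0$. A point independent of $v$ touches it with probability at most $e^{-D/8}$, by the spherical cap bound. At a point that does not touch the key, $S$, $U$ and their gradients vanish.

We have $\nabla\psi=v-\hat z/2$, $\|\nabla^2\psi\|\le1/(2\|z\|)$ and $\psi\le\|z\|/2$. Consequently:

- $-8\lambda_j\le U\le0$ and $\|\nabla U\|\le12$, and $U$ is $20$-smooth.
- $S>0$ implies $\|z\|>\lambda_j$, and $S<1$ implies $\psi<\lambda_j$.
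- $\|\nabla S\|\le C/\lambda_j$ and $\|\nabla^2S\|\le C/\lambda_j^2$, with $C$ independent of $C_0$.

**Lemma A.3.** *If $\alpha=\min(\|z\|,1)$, $t\ge0$ and $\beta\ge8\min(\psi(z)_+,1)$, then*

$$\|\alpha\hat z-\beta(v-\hat z/2)-tv\|\ge(\alpha+t)/6.$$

*Proof.* The case $z=0$ is immediate. Otherwise the vector is $p\hat z-p'v$, where $p=\alpha+\beta/2$ and $p'=\beta+t$. Let $\theta=\langle\hat z,v\rangle$.

If $\theta\le15/16$, its squared norm is at least $\frac{1-\theta}2(p+p')^2\ge(\alpha+t)^2/32$. If $\theta>15/16$, then $\beta\ge7\alpha/2$, and its norm is at least $p'-p\ge3\alpha/4+t$. ∎

#### A long path in few dimensions

We define a potential $W_j$ and an *exit* $E_j$, both functions of $jb$ blocks. Start with $W_0=0$ and $E_0=1$.

For $j\ge1$, take $b$ independent copies $(W^a_{j-1},E^a_{j-1})$, all acting on the *same* variable $y$. Add blocks $z_1,\dots,z_b$ with level-$j$ keys $v_1,\dots,v_b$. Set

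$$\chi_a=(1-S_a)\prod_{a'<a}S_{a'},\qquad G_a=W^a_{j-1}(y)-E^a_{j-1}(y)\,\vartheta(\langle z_a,v_a\rangle),$$

$$W_j=\sum_{a=1}^b\big(U_a+\chi_aG_a\big),\qquad E_j=S_b .$$

Finally, take $M$ independent copies $(W^{(w)},E^{(w)})$ of $(W_J,E_J)$ on *disjoint* variables. These are the windows. With $E^{(0)}=1$, define

$$F(x)=\sum_{\text{blocks }z}\int_0^{\|z\|}\min(t,1)\,dt+\sum_{w=1}^ME^{(w-1)}W^{(w)} .$$

**Lemma A.4.** *$F$ is $CJ$-smooth and $F(0)-\inf F\le9bM\Lambda$. Wherever $E^{(M)}<1$, some block $z$ has $\|\nabla_zF\|\ge1/8$.*

*Proof.* **Size.** We have $\chi_a\ge0$ and $\sum_a\chi_a\le1$. By induction, $|G_a|\le9b\lambda_{j-1}+\pi\le13\lambda_j/C_0$ and $-9b\lambda_j\le W_j\le0$. This gives the gap bound.

**Derivatives.** The vector $\chi$ is affine in each $S_a$ and has $\ell_1$ norm at most $1$ on $[0,1]^b$. Its first and second partial derivatives in these variables therefore have $\ell_1$ norms at most $2$ and $4$. Hence

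$$\sum_a\|\nabla\chi_a\|\le Cb/\lambda_j,\qquad\sum_a\|\nabla^2\chi_a\|\le Cb^2/\lambda_j^2 .$$

For large $C_0$ we also get, for every level-$j$ block $z$,

$$\Big\|\sum_aG_a\nabla_z\chi_a\Big\|\le\frac{C}{C_0}\le\frac1{50},\qquad \pi\|\nabla E_j\|\le\frac1{50}.\tag{7}$$

The gradient of $W_j$ in a level-$j$ block is thus at most $12+1+\frac1{50}$. The next level adds at most $\frac1{50}$ through the exits. Beyond that, higher levels only take combinations with total weight at most $1$. So every block gradient is at most $14$, and $\|\nabla G_a\|\le C\sqrt{jb}$.

By the product rule, the smoothness constant $\ell_j$ of $W_j$ satisfies

$$\ell_j\le\ell_{j-1}+C\big(1+b\sqrt{jb}/\lambda_j+b^2/\lambda_j\big)\le\ell_{j-1}+C.$$

Similarly, each $E^{(w-1)}W^{(w)}$ is $CJ$-smooth. Each variable occurs in at most two such terms, so $F$ is $CJ$-smooth.

**Large gradient.** Start at the first window whose exit is below $1$. We maintain a copy that has exit below $1$ and weight $1$ in $F$, while all other copies of its level on the same blocks have weight $0$.

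In the current copy, let $a$ be the first index with $S_a<1$. If $S_a=0$ and $E^a_{j-1}<1$, then $\chi_a=1$, and we descend to subcopy $a$. Otherwise we stop. Since $E_0=1$, we stop at some level $j\ge1$.

At that point $\psi_a<\lambda_j$. Either $S_a>0$, so that $\|z_a\|\ge1$, or $\chi_aE^a_{j-1}=1$. Put

$$\alpha=\min(\|z_a\|,1),\qquad t=\frac{\chi_aE^a_{j-1}}{1+\langle z_a,v_a\rangle^2}.$$

In both cases $\alpha+t\ge1$. Apart from the two errors bounded in (7), $\nabla_{z_a}F$ has the form in Lemma A.3. If $S_a$ is the exit of the window, the next window also contributes. That contribution only increases $\beta$, because $W^{(w+1)}\le0$. Therefore $\|\nabla_{z_a}F\|\ge\frac16-\frac2{50}>\frac18$. ∎

#### The examples

Let $\mathcal I_w$ be the set of scalar coordinates of windows $w-1$ and $w$, so $|\mathcal I_w|\le d_0:=2JbD$. Let $\tilde E^{(w)}=\varsigma(2\psi/\Lambda)$, where $\psi$ belongs to the key defining $E^{(w)}$, and let $\tilde E^{(0)}=1$. Then $\tilde E^{(w)}=1$ near every point where $E^{(w)}>0$.

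Draw independent $\zeta_{iwc},\zeta'_{iwc}\sim\mathcal N(0,\nu^2)$ with $\nu=\Lambda/(d_0\sqrt D)$, and set

$$F_i(x)=F(x)+\sum_{w=1}^M\tilde E^{(w-1)}\Lambda\sum_{c\in\mathcal I_w}\Big(\zeta_{iwc}\sin\frac{x_c}\Lambda+\zeta'_{iwc}\cos\frac{x_c}\Lambda\Big).$$

We will have $M\le N^{\log N}$. By Gaussian tails and a union bound, with probability $1-o(1)$ every coefficient is at most $\Lambda/d_0$ in absolute value, and every average of coefficients over $i$ is at most $\Lambda/(d_0\sqrt N)$.

On this event, the noise term of each window is $C$-smooth. Its average over $i$ has absolute value at most $2\Lambda^2/\sqrt N\le\Lambda$ and gradient norm at most $C\Lambda/\sqrt N=o(1)$. Each block occurs in at most two noise terms. By Lemma A.4, for large $N$,

$$F_i\text{ is }CJ\text{-smooth},\qquad\bar F(0)-\inf\bar F\le CbM\Lambda,\qquad\|\nabla\bar F\|\ge\tfrac1{16}\ \text{ wherever }E^{(M)}<1.\tag{8}$$

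#### Keys are found in order

Within a copy, list the keys of subcopy 1, then $v_1$, then the keys of subcopy 2, then $v_2$, and so on. List the windows consecutively. Each window has between $b^J$ and $2b^J$ keys.

Key number $u$ enters $F_i$ in two ways. It enters through $U_u$, $S_u$ and possibly a gate $\tilde E$. It also enters through one term $-\omega_u\vartheta(\langle z_u,v_u\rangle)$, which we call its *hint*.

The weight $\omega_u$ is a product of factors $S$ and $1-S$, at most $b+1$ from each level. For $u>1$, one of these factors is $S_{u-1}$. It comes from $E^a_{j-1}$ if $u$ has level $j\ge2$, and from some $\chi_a$ or $E^{(w-1)}$ if $u$ has level $1$.

Let $F_i^{[u]}$ be $F_i$ with $U$, $S$ and $\tilde E$ replaced by zero for all keys numbered $u$ or higher. It has three properties.

1. Its value and gradient agree with those of $F_i$ at points that touch none of these keys.
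2. It does not depend on keys after $u$, or on the noise of windows after that of $u$.
3. It depends on $v_u$ only through the hint. Since $\|\nabla\omega_u\|\le\sum_jC(b+1)/\lambda_j\le1/\pi$, the hint's value and gradient together have norm at most $4$.

Consider a simulated run with a counter $u$, initially $1$. If a query touches key $u$, the counter increases by one. The query is then answered from $F_i^{[u]}$. Run the algorithm for at most $M-2$ epochs, and treat its output as one further query in epoch $M-1$.

Queries issued while the counter is below $u$ do not depend on $v_u$. So the probability that any query touches a key beyond the counter is at most $MN\cdot2Mb^J\cdot e^{-D/8}=o(1)$. Outside this event, property 1 shows that the simulated and real runs coincide.

#### A window is not crossed in one epoch

Window $w\ge2$ *opens* when the counter reaches its first key. Put $m=\lceil N/b^J\rceil$. Since $b^{3J}\ge ND^3$,

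$$\nu^2=\frac{C_0^{2J}b^{2J}}{4J^2D^3}\ge\frac{2N}{b^J}\ge m .$$

For a key $u$ of window $w\ge2$, define an event $\mathcal B_u$ in the simulated run. It occurs if, during the epoch in which $w$ opens, the counter reaches $u$ and then leaves $u$ within the next $m$ queries.

Let $\mathbb P^0$ be the law of the simulated run when the hint of $u$ is deleted from the answers. Under $\mathbb P^0$, the queries up to the first touch of $u$ coincide with those of a run whose counter is frozen at $u$. That run is independent of $v_u$. Hence $\mathbb P^0(\mathcal B_u)\le me^{-D/8}$.

To compare the two laws, condition on all keys, on the noise of the other windows, and on the randomness of the algorithm and loader. No answer involves the noise of window $w$ before it opens. From then until the end of that epoch, no index is evaluated twice. Each answer in this period therefore uses fresh Gaussian coefficients.

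If the hint contributes to an answer, then $E^{(w-1)}>0$, so $\tilde E^{(w-1)}=1$ nearby. The noise in gradient coordinate $c\in\mathcal I_w$ is then

$$\zeta_{iwc}\cos(x_c/\Lambda)-\zeta'_{iwc}\sin(x_c/\Lambda).$$

These variables are independent $\mathcal N(0,\nu^2)$. By rotation invariance, they are independent of the noise in the value, which is Gaussian with variance at least $\nu^2$. The hint shifts only the value and these coordinates, by a vector of norm at most $4$. The conditional likelihood ratio of the answer thus has second moment at most $e^{16/\nu^2}$.

At most $m$ such answers occur before $\mathcal B_u$ is decided. By the Cauchy–Schwarz inequality,

$$\mathbb P(\mathcal B_u)\le\big(e^{16m/\nu^2}\,\mathbb P^0(\mathcal B_u)\big)^{1/2}\le e^8\sqrt m\,e^{-D/16}.$$

By a union bound, with probability $1-o(1)$ no $\mathcal B_u$ occurs. Passing all keys of a window $w\ge2$ in its opening epoch would then take more than $b^Jm\ge N$ queries, which is impossible. So the last key cannot be touched before epoch $M$, and the output has $E^{(M)}=0$.

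#### Choice of $M$

Take $M=\lfloor c\kappa/(Jb\Lambda)\rfloor$. The assumed range of $\kappa$ gives $4\le M\le N^{\log N}$ for large $N$. By (8), Lemma A.2 applies with $\ell=CJ$, $\Gamma=CbM\Lambda$ and $T=(M-2)N$. The number of loads is at least

$$\frac{(M-2)N}4\ge N^{2/3}e^{-C\sqrt{\log N}}\kappa .\qquad∎$$

### A.5 Proof of Proposition 3.7

**Construction.** Let $x=(x_1,\dots,x_M)$ with $x_l\in\mathbb R^D$, where $D$ is now arbitrarily large. For each $l$, draw an independent uniform orthonormal frame $e_{l,1},\dots,e_{l,N}$. Put

$$u_l=\frac1{\sqrt N}\sum_ie_{l,i},\qquad\rho(y)=\frac{y}{\sqrt{1+\|y\|^2}},\qquad s_l=\langle u_l,\rho(x_l)\rangle,\qquad s_0=1,$$

$$F_i(x)=\frac{\|x\|^2}8-\sum_{l=1}^M\varsigma(2s_{l-1})\big(1+\sqrt N\langle e_{l,i},\rho(x_l)\rangle\big).$$

The map $\rho$ is bounded and has bounded first and second derivatives. Each block occurs in at most two summands. Hence each $F_i$ is $C\sqrt N$-smooth. The average is $\bar F=\|x\|^2/8-\sum_l\varsigma(2s_{l-1})(1+s_l)$, and its gap is at most $2M$.

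**Large gradient.** Suppose $s_M<1/2$, and let $l$ be the first index with $s:=s_l<1/2$. Put $w=\sqrt{1+\|x_l\|^2}$. For some $\alpha\ge1/w$, the gradient in block $l$ is

$$G=x_l/4-\alpha\big(u_l-s\rho(x_l)\big),\qquad\text{so}\qquad\langle G,u_l\rangle=ws/4-\alpha(1-s^2).$$

If $s\le-1/2$, then $\|G\|\ge1/8$. Otherwise, since $\|u_l-s\rho(x_l)\|\le1$,

$$\|G\|\ge\tfrac34\alpha-\tfrac w8\qquad\text{and}\qquad\|G\|\ge\tfrac14\|x_l\|-\alpha .$$

For $w\le2$, the first inequality gives $\|G\|\ge1/8$. For $w>2$, we have $\|x_l\|\ge\sqrt3w/2$. Adding three quarters of the second inequality to the first then gives $\|G\|\ge1/24$.

**Progress.** Divide the run into $M$ phases of $\lfloor N/512\rfloor$ loads. Counting the buffer, at most $N/256$ distinct examples are evaluated in each phase.

In a simulated run, answer queries in phase $l$ using only the first $l$ summands. Reveal $e_{l,i}$ when example $i$ is evaluated in that phase, and reveal the whole frame when the next phase begins. Treat the output as a query.

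Consider a query in phase $l$ or earlier. The revealed vectors contribute at most $1/16$ to $s_l$. The remaining part of $u_l$ is uniformly oriented in their orthogonal complement, so its contribution has conditional second moment at most $1/(D-N)$.

The number of queries is bounded independently of $D$. For large $D$, Chebyshev's inequality and a union bound show that, with probability at least $3/4$, $s_l<1/4$ for every $l$ and every such query. On this event the simulated answers are correct, and the output has $s_M<1/4$.

Apply Lemma A.2 with $M=\lfloor c\kappa/\sqrt N\rfloor\ge1$ and $T=M\lfloor N/512\rfloor$. ∎
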